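# Inference for Low-rank Estimation in Rotating Panels: The Extrapolation Horizon of Short Spells

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far a factor model can extrapolate when each unit is observed only for a short spell. In a rotating panel, $n$ units enter in every period and are observed for $L$ consecutive periods, where $L$ is fixed. The target is the mean outcome that the first cohort would have had in a distant period $T$. We assume a known number $K$ of factors and independent noise whose variance is constant within a spell. The factors are bounded, and any $L+1$ consecutive factors have a bounded joint density. Neither factors nor loadings are assumed stationary. Under moment and nondegeneracy conditions, the minimax error is of order $\min\{1,\sqrt{R_T/n}\}$, where $R_T=T^2\log^2T$ if $L=K+1$, $R_T=T\log^3T$ if $L=K+2$, and $R_T=T$ if $L\ge K+3$. A linear-time estimator attains this rate without sample splitting. Its confidence interval is uniformly asymptotically valid, and has rate-optimal length, whenever uniformly consistent estimation is possible. We apply the theory to trending factors and to long-run treatment effects.

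## 1 Introduction

We study the factor model

$$z_{it}=M_{it}+\varepsilon_{it}=\beta_i'F_t+\varepsilon_{it},\qquad\text{observed only if } t\in W_{j(i)},\tag{1.1}$$

where $\beta_i$ and $F_t$ are unobserved $K$-dimensional vectors, $j(i)$ is the cohort of unit $i$, and $W_j$ is a short window of periods. The leading case is the *rotating panel*, in which $W_j=\{j,\dots,j+L-1\}$ and every cohort has $n$ units. We ask what can be learned about the mean of $M_{iT}$ in the first cohort when $T$ is large and $L$ is fixed.

The inferential theory of matrix completion was first developed for entries that are missing at random; see Chen et al. (2019), Chernozhukov et al. (2023), Choi and Kwon (2021) and Choi et al. (2024). Choi and Kwon (2021) motivate their alpha test partly by the short lifespans of assets. Their theorems, however, require every unit to be observable in every period with probability bounded away from zero. Methods for structured missingness rely on large fully observed blocks (Bai and Ng, 2021; Choi and Yuan, 2024) or on all pairs of units being observed together (Xiong and Pelger, 2023). A rotating panel has none of these features. Its first cohort is connected to period $T$ only through a long chain of other cohorts.

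Several papers align factor estimates along such chains, and we use the same basic device. Bishop and Yu (2014) treat positive semidefinite matrices. Zheng and Tang (2024) prove normal approximations when the blocks are large and well conditioned and the chain is short relative to their accuracy. The closest work is Lei and Ross (2026), from whom we take the estimand. They allow short spells and arbitrary selection into cohorts, and they prove asymptotic normality for fixed $T$. They raise the case of bounded spells and growing $T$ in their discussion. For additive fixed effects, accuracy is governed by the observation graph (Jochmans and Weidner, 2019), and Chen et al. (2024) show that the minimax squared error is an effective resistance. In a rotating panel, the resistance between the first cohort and period $T$ is of order $T/n$ for every $L\ge2$.

Our main result gives the minimax rate in the factor model, under the assumptions of Section 3. The rate depends on $L-K$, which the observation graph does not reveal.

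| Spell length | Minimax error (capped at 1) | Uniform consistency is possible if and only if |
|---|---|---|
| $L=K+1$ | $T\log T/\sqrt n$ | $T=o(\sqrt n/\log n)$ |
| $L=K+2$ | $\sqrt{T\log^3T/n}$ | $T=o(n/\log^3n)$ |
| $L\ge K+3$ | $\sqrt{T/n}$ | $T=o(n)$ |

Two effects produce this table. First, a long factor path contains short stretches on which the factors are nearly collinear. Such a stretch is a weak link in the chain, much as in one-dimensional random resistor networks (Alexander et al., 1981). Assuming that every window is well conditioned would exclude typical long paths of independent, continuously distributed factors. Second, individual loadings cannot be estimated consistently from short spells. As a result, the strength of a link is a *product* of two small singular values. This product determines the powers of $\log T$.

The second contribution is an inference procedure that works up to the horizon. It bypasses weak cohorts by means of continuous, data-driven weights. Estimating the weights has only a second-order effect, so no sample splitting is needed. The expansion of the estimator holds for any chain of bounded windows and any bounded factor path, provided that an explicit resistance $R$ is $o(n)$.

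The rank is exact and known throughout. Our optimality statements concern rates and not constants. The lower bound uses the absence of stationarity restrictions, and we make no claim about models that impose them.

Section 2 presents the model and the estimator. Section 3 states the asymptotic results, Section 4 gives two applications, and Section 5 concludes. The proofs are in the Appendix.

We use the following notation. For a matrix $A$, $\|A\|$ is the operator norm and $A^+$ is the Moore–Penrose inverse. The $k$-th largest singular value is $\psi_k(A)$, which is zero if $A$ has fewer than $k$ rows. We write $A[O]$ for the rows of $A$ that belong to the periods in $O$, and $F$ for the matrix with rows $F_t'$. A vector indexed by a set of periods is padded with zeros when needed. The constants $c,C>0$ depend only on $K$, $L$ and the constant $C_0$ of Section 3.

## 2 Model and Estimation

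There are $J\ge2$ cohorts of $n$ units each. Their windows $W_1,\dots,W_J$ are arbitrary sets with $K<|W_j|\le L$, and $T\in W_J$. In the rotating panel, $T=J+L-1$. Let $z_i$ be the vector of observed outcomes of unit $i$. For cohort $j$, write $\Sigma_j=\mathbb E[\beta_i\beta_i']$ and

$$S_j=\mathbb E[z_iz_i']=\Gamma_j+\sigma_j^2I,\qquad \Gamma_j=\Phi_j\Phi_j',\qquad \Phi_j=F[W_j]\Sigma_j^{1/2}.$$

These expectations are conditional on the *environment*, by which we mean the factor path together with the distributions of the cohorts. Let $\mu$ be the mean loading of cohort 1. The target is

$$\theta=\mu'F_T.$$

It differs from the average of $M_{iT}$ over the first cohort by $O_p(n^{-1/2})$.

### 2.1 The strength of a link

Cohort $j$ reveals $F[W_j]$ up to a change of basis. Two cohorts are put in the same basis by comparing them on their overlap $O$. The accuracy that cohort $j$ brings to this comparison is measured by

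$$g_j(O)=\psi_K(\Phi_j)\,\psi_K(\Phi_j[O]).$$

One can either pass through cohort $j$ or bypass it. The strengths of these two routes are

$$p_j=\min_{k=j\pm1}g_j(W_j\cap W_k),\qquad q_j=\min_{k=j\pm1}g_k(W_{j-1}\cap W_{j+1}).$$

For $j\in\{1,J\}$, only the existing neighbor enters $p_j$. Set $b_j=\min\{p_{j-1},p_{j+1},q_j\}$ for $1<j<J$, and set $b_1=b_J=q_1=q_J=0$. Define

$$\pi_j=\min\{1,\max\{0,b_j/p_j-1\}\},\qquad \kappa_j=\max\{p_j,b_j\},\qquad R=\sum_{j=1}^J\kappa_j^{-2},\tag{2.1}$$

with $0/0=0$. We call $R$ the *resistance* of the chain, and $\pi_j$ is the weight of the bypass around cohort $j$. If $\pi_j>0$, then $p_j<p_{j\pm1}$, so $\pi_{j\pm1}=0$.

A link $e=(j\to k)$, with $k=j+1$ or $k=j+2$, has overlap $O_e=W_j\cap W_k$. The link weights are

$$w_{j\to j+1}=1-\pi_j-\pi_{j+1},\qquad w_{j-1\to j+1}=\pi_j.$$

They form a unit flow from cohort 1 to cohort $J$.

### 2.2 Estimation procedure

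**Algorithm 1** Constructing the estimator for $\theta$.

**Step 1** For each cohort, compute $\widehat S_j=n^{-1}\sum_iz_iz_i'$. Let $\widehat U_j$ and $\widehat\Lambda_j$ contain its top $K$ eigenvectors and eigenvalues, and let $\hat\sigma_j^2$ be the average of the other eigenvalues. Set $\widehat F_j=\widehat U_j(\widehat\Lambda_j-\hat\sigma_j^2I)^{1/2}$.

**Step 2** Compute $\hat\pi_j$, $\hat w_e$ and $\widehat R$ as in Section 2.1, with $\widehat F_j$ in place of $\Phi_j$.

**Step 3** For each link $e=(j\to k)$, compute the least squares alignment $\widehat A_e=\widehat F_k[O_e]^+\widehat F_j[O_e]$.

**Step 4** Let $\bar z$ be the sample mean of $z_i$ in cohort 1. Starting from $\hat m_1=\widehat F_1^+\bar z$, iterate

$$\hat m_{j+1}=(1-\hat\pi_j)\widehat A_{j\to j+1}\hat m_j+\hat\pi_j\widehat A_{j-1\to j+1}\hat m_{j-1}.$$

**Step 5** The estimator is $\hat\theta=\widehat F_J[T]\,\hat m_J$.

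Terms with zero weight are omitted here and below. The running time is $O(nJ)$.

### 2.3 Variance estimation

For each link, let $\lambda_e=(F[O_e]^+)'F_T$. Add a link of weight one into cohort 1, with $\lambda_0=(F[W_1]^+)'F_T$. Add also a link of weight one out of cohort $J$, whose $\lambda$ is the indicator vector of period $T$. Define

$$\ell_j=\sum_{e\text{ out of }j}w_e\lambda_e-\sum_{e\text{ into }j}w_e\lambda_e,\qquad r_j=\Gamma_j^+F[W_j]\mu.$$

For a unit $i$ in cohort $j$, the influence function is

$$\varphi_i=(\ell_j'z_i)(r_j'z_i)+\mathbf 1\{j=1\}\lambda_0'(z_i-\mathbb Ez_i).$$

The variance is $\mathcal V=n^{-2}\sum_i\mathbb E\varphi_i^2$, where the sum is over all units.

To estimate it, start from $\hat f_J=\widehat F_J[T]'$ and run Step 4 backwards:

$$\hat f_{j-1}=(1-\hat\pi_j)\widehat A_{j-1\to j}'\hat f_j+\hat\pi_j\widehat A_{j-1\to j+1}'\hat f_{j+1}.$$

For a link $e$ into cohort $k$, put $\hat\lambda_e=(\widehat F_k[O_e]^+)'\hat f_k$, with $O_e=W_1$ for the link into cohort 1. Put $\hat r_j=(\widehat F_j^+)'\hat m_j$. Form $\hat\varphi_i$ from these quantities, $\hat w_e$ and $\bar z$, and set $\widehat{\mathcal V}=n^{-2}\sum_i\hat\varphi_i^2$. With $cv_\alpha$ the two-sided normal critical value, the confidence interval is

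$$\mathrm{CI}=\hat\theta\pm\Big\{cv_\alpha\widehat{\mathcal V}^{1/2}+(\widehat R/n)^{3/4}\Big\}.\tag{2.2}$$

The last term protects against a degenerate linear term. It is negligible when $\mathcal V$ is of order $R/n$.

## 3 Asymptotic Results

Throughout, $K$, $L$ and $C_0$ are fixed.

**Assumption 3.1** (Sampling). *Conditional on the environment, the units are independent, and they are identically distributed within each cohort. In addition:*

*(i) $\|F_t\|\le C_0$, $\mathbb E\|\beta_i\|^8\le C_0$ and $\psi_K(\Sigma_j)\ge1/C_0$.*

*(ii) The $\varepsilon_{it}$ are independent across $t$ and independent of $\beta_i$. In cohort $j$ they have mean zero and variance $\sigma_j^2$, and $\mathbb E\varepsilon_{it}^8\le C_0$.*

*(iii) The covariance matrix of $(\varepsilon_{it},\varepsilon_{it}^2)$ has smallest eigenvalue at least $1/C_0$.*

Within these bounds, the loading distribution may change arbitrarily across cohorts and may depend on the whole factor path. Entry can therefore be selective. The variances $\sigma_j^2$ are unknown, and no window is required to be well conditioned.

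**Theorem 3.1** (Inference along a chain). *Consider any sequence of windows and environments that satisfies Assumption 3.1 and $R/n\to0$. Then $\mathcal V\le CR/n$ and*

$$\hat\theta-\theta=\frac1n\sum_i\varphi_i+O_p(R/n),\qquad \widehat{\mathcal V}^{1/2}=\mathcal V^{1/2}+O_p(R/n).$$

*The interval (2.2) has asymptotic coverage at least $1-\alpha$ and length $O_p(\sqrt{R/n})$. If also $R/n=o(\mathcal V^{1/2})$, then $\widehat{\mathcal V}^{-1/2}(\hat\theta-\theta)\xrightarrow{D}\mathcal N(0,1)$.*

Since the sequence is arbitrary, the conclusions are uniform. We next determine the size of $R$ in a rotating panel and show that no estimator does better.

**Assumption 3.2** (Rotating panel with random factors). *The windows are $W_j=\{j,\dots,j+L-1\}$. Any $L+1$ consecutive factors have a joint density bounded by $C_0$.*

This assumption involves neither stationarity nor mixing. Let $\mathcal P$ be the set of joint laws of the environment and the data that satisfy Assumptions 3.1 and 3.2. Define

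$$R_T=\begin{cases}T^2\log^2T,&L=K+1,\\ T\log^3T,&L=K+2,\\ T,&L\ge K+3.\end{cases}$$

**Theorem 3.2** (Minimax rate and horizon). *Let $L>K\ge1$, let $C_0$ be sufficiently large given $K$ and $L$, and let $n,T\to\infty$. Write $\rho=\min\{1,\sqrt{R_T/n}\}$.*

*(i) Uniformly over $\mathcal P$, $R=O_p(R_T)$. If $R_T/n\to0$, then, uniformly over $\mathcal P$, $\hat\theta-\theta=O_p(\rho)$, and the interval (2.2) has asymptotic coverage at least $1-\alpha$ and length $O_p(\rho)$.*

*(ii) With the infimum taken over all estimators,*

$$\lim_{x\downarrow0}\ \liminf_{n,T\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\mathcal P}P\big(|\check\theta-\theta|\ge x\rho\big)\ge\frac12.$$

*Every interval with asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal P$, satisfies*

$$\lim_{x\downarrow0}\ \liminf_{n,T\to\infty}\ \sup_{P\in\mathcal P}P(\text{length}\ge x\rho)\ge1-2\alpha.$$

Thus uniformly consistent estimation is possible exactly when $R_T/n\to0$, which gives the table in Section 1. The lower bound already holds with Gaussian loadings and standard normal noise.

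When $L\ge K+3$, two mild conditions make the last term of (2.2) unnecessary.

**Corollary 3.3** (Feasible CLT). *Suppose that Assumptions 3.1 and 3.2 hold, $L\ge K+3$ and $\|\mu\|\ge1/C_0$. Suppose also that $F_T$ has a conditional density bounded by $C_0$ given the rest of the environment. If $T\to\infty$ and $T/n\to0$, then $\widehat{\mathcal V}^{-1/2}(\hat\theta-\theta)\xrightarrow{D}\mathcal N(0,1)$.*

## 4 Applications

### 4.1 Trending factors

Slowly moving factors are nearly collinear in every window. If the researcher does not know their form, the horizon is much shorter than in Theorem 3.2, and no fixed spell length restores it.

**Corollary 4.1.** *Consider the rotating panel with any fixed $L>K$. Let $F_t=(1,t/T,\dots,(t/T)^{K-1})'$, let $C_0$ be sufficiently large, and let $n,T\to\infty$. Write $\rho=\min\{1,\sqrt{T^{4K-3}/n}\}$.*

*(i) Under Assumption 3.1, $R\le CT^{4K-3}$. Hence $\hat\theta-\theta=O_p(\rho)$ if $\rho\to0$.*

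*(ii) For large $T$, there are two environments that satisfy Assumption 3.1 and $R\le CT^{4K-3}$. The first has this factor path, and the second has a path uniformly within $C\rho$ of it. In at least one of them, any given estimator has error at least $c\rho$ with probability at least $1/4$.*

With a level factor and a trend factor, both treated as unknown, the horizon is therefore of order $n^{1/5}$.

### 4.2 Long-run treatment effects

Suppose that each cohort is monitored for $L$ untreated periods and is treated afterwards, as in the staggered enrollment example of Lei and Ross (2026). Let (1.1) describe the untreated outcomes. Suppose that the treated outcomes $z^{(1)}_{iT}$ of the first cohort are observed and, given the environment, are i.i.d. with variance at most $C_0$. The average effect on this cohort in period $T$ is $\mathbb Ez_{iT}^{(1)}-\theta$.

The first term is estimated at rate $n^{-1/2}$, so the upper bound on the error in Theorem 3.2 carries over to the effect. The lower bound carries over by taking $z^{(1)}_{iT}=0$. Under Assumptions 3.1 and 3.2, lengthening the monitoring phase from $K+1$ to $K+3$ periods thus extends the horizon for treatment effects from $\sqrt n/\log n$ to $n$ periods.

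## 5 Conclusion

In a rotating panel with known rank, homoskedastic spells and continuously distributed factors, the minimax rate of extrapolation has three regimes, determined by $L-K$. A chained least squares estimator with bypasses attains the rate in each regime and supports inference up to the horizon. Efficient constants, unknown serial correlation in the noise, and minimax rates for rotation schemes with gaps remain open.

## Appendix A. Proof of Theorem 3.1

We use Weyl's inequality, the Davis–Kahan theorem and two further perturbation bounds. Let $A$ have $K$ columns and full column rank. If $\|E\|\le\psi_K(A)/2$, then (Stewart and Sun, 1990, Chapter III)

$$\|(A+E)^+-A^+\|\le C\|E\|/\psi_K(A)^2.\tag{A.1}$$

For any $B$ of the same size as $A$ (Tu et al., 2016, Lemma 5.4),

$$\min_{Q\text{ orthogonal}}\|B-AQ\|_F\le C\|BB'-AA'\|_F/\psi_K(A).\tag{A.2}$$

Let $\Delta_j=\widehat S_j-S_j$ and $\delta_j=\|\Delta_j\|+\mathbf 1\{j=1\}\|\bar z-\mathbb E\bar z\|$. Then $\mathbb E\delta_j^2\le C/n$.

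**Lemma A.1.** *Write $v=\psi_K(\Phi_j)$.*

*(i) For every $O\subset W_j$, $|\hat g_j(O)-g_j(O)|\le C\delta_j$.*

*(ii) If $\delta_j<cv^2$, then $\widehat F_j=(F[W_j]+D_j)H_j$, where*

$$H_j=\Sigma_j^{1/2}Q+O(\delta_j/v^2),\qquad D_j=D_j^\circ+O(\delta_j^2/v^3),\qquad D_j^\circ=P_j^\perp\Delta_j\Gamma_j^+F[W_j]=O(\delta_j/v).$$

*Here $Q$ is orthogonal, and $P_j^\perp$ projects onto the orthogonal complement of the columns of $F[W_j]$.*

*Proof.* We drop the index $j$. Weyl's inequality gives $\|\widehat F\widehat F'-\Gamma\|\le C\delta$. If $\delta\ge cv^2$, then $g(O)\le v^2\le C\delta$ and $\hat g(O)\le\psi_K(\widehat F)^2\le C\delta$, so (i) holds. Otherwise (A.2) gives $\widehat F=\Phi Q+O(\delta/v)$. Both singular values in $g(O)$ are at most $v$ and change by $O(\delta/v)$, so (i) holds again.

For (ii), write $\Gamma=U\Lambda U'$ and partition $\Delta$ in the basis $(U,U_\perp)$. By Davis–Kahan, the columns of $\widehat F$ span the same space as $U+U_\perp X$ for some $X$ with $\|X\|\le C\delta/v^2$. This space is invariant under $\widehat S$, so

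$$X\Lambda=\Delta_{21}+\Delta_{22}X-X\Delta_{11}-X\Delta_{12}X=\Delta_{21}+O(\delta^2/v^2).$$

Set $D=U_\perp XU'F[W]$. The matrix $\Lambda^{-1/2}U'F[W]\Sigma^{1/2}$ is orthogonal, so $\|\Lambda^{-1}U'F[W]\|\le C/v$. This gives the expansion of $D$. Finally, $H=F[W]^+\widehat F=\Sigma^{1/2}Q+O(\delta/v^2)$. ∎

**Lemma A.2.** *Let $X_1,\dots,X_J$ be independent, mean-zero $K\times K$ matrices with $\sum_j\mathbb E\|X_j\|^2\le u\to0$. Let $Z_j$ be arbitrary random matrices with $\sum_j\|Z_j\|=O_p(u)$. Then $P_j=(I+X_j+Z_j)\cdots(I+X_1+Z_1)$ satisfies*

$$\max_j\|P_j-I\|=O_p(\sqrt u),\qquad P_J=I+\sum_jX_j+O_p(u).$$

*Proof.* The product $N_j=(I+X_j)\cdots(I+X_1)$ is a martingale. Orthogonality of its increments gives $\mathbb E\|N_j\|_F^2\le Ke^u$, and then $\mathbb E\|N_j-I\|_F^2\le Cu$. In the same way,

$$\mathbb E\Big\|N_J-I-\sum_jX_j\Big\|_F^2=\sum_j\mathbb E\|X_j(N_{j-1}-I)\|_F^2\le Cu^2.$$

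Doob's inequality gives $\max_j\|N_j-I\|=O_p(\sqrt u)$. When this maximum is at most $1/2$,

$$N_j^{-1}P_j=(I+N_j^{-1}Z_jN_{j-1})\,N_{j-1}^{-1}P_{j-1}.$$

Hence $\max_j\|P_j-N_j\|=O_p(u)$. ∎

**Proof of Theorem 3.1.** Let $\underline\kappa_j=\min_{|k-j|\le3}\kappa_k$ and $\eta_j=\max_{|k-j|\le3}\delta_k/\underline\kappa_j$. Then $\sum_j\mathbb E\eta_j^2\le CR/n$. We work on the event that $\sum_j\eta_j^2$ is below a small constant, whose probability tends to one. Note also that $R\ge c$, because the $\kappa_j$ are bounded.

*Step 1: Weights.* Lemma A.1(i) gives $|\hat p_j-p_j|+|\hat b_j-b_j|\le C\max_{|k-j|\le1}\delta_k$. Hence $\kappa_j/2\le\hat\kappa_j\le2\kappa_j$, and $R/4\le\widehat R\le4R$.

As a function of $(p_j,b_j)$, the weight $\pi_j$ varies only where $p_j\le b_j\le2p_j$. Its gradient is therefore at most $C/\max\{p_j,b_j\}$. It follows that $|\hat w_e-w_e|\le C\eta_j$ for every link $e$ incident to $j$.

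Call a link *active* if $w_e>0$ or $\hat w_e>0$. If $\pi_j<1$, then $p_j\ge\kappa_j/2$. If $\pi_j>0$, then $q_j\ge\kappa_j$. The same implications hold for the estimates. Thus every active link $e=(j\to k)$ satisfies

$$\min\{g_j(O_e),g_k(O_e)\}\ge c\min_{j\le l\le k}\kappa_l.\tag{A.3}$$

Since $g_j(O)\le\psi_K(\Phi_j)^2$, Lemma A.1(ii) applies at both ends of every active link. In particular, it applies to cohorts 1 and $J$.

*Step 2: One link.* Let $e=(j\to k)$ be active, with overlap $O$. The numbers $\psi_K(F[O])$, $\psi_K(\Phi_j[O])$ and $\psi_K(\Phi_k[O])$ agree up to constant factors. By Lemma A.1(ii), (A.1) and (A.3),

$$H_k\widehat A_eH_j^{-1}=I+(F[O]+D_k[O])^+(D_j[O]-D_k[O])=I+\xi_e+O(\eta_j^2),$$

where $\xi_e=F[O]^+(D_j^\circ[O]-D_k^\circ[O])=O(\eta_j)$. To bound the remainder of $D_j$, we used

$$\frac{\delta_j^2}{\psi_K(\Phi_j[O])\,\psi_K(\Phi_j)^3}\le\frac{\delta_j^2}{g_j(O)^2},$$

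and similarly for $D_k$.

*Step 3: The whole chain.* Put $Y_j=w_{j\to j+1}\xi_{j\to j+1}+w_{j-1\to j+1}\xi_{j-1\to j+1}$ for $j<J$, and $Y_J=0$. Algorithm 1 gives $H_J\hat m_J=\Pi H_1\hat m_1$, where $\Pi$ is an ordered product. Each of its factors is a single link or, where $\hat\pi_j>0$, the mixture

$$(1-\hat\pi_j)(I+\xi_{j\to j+1})(I+\xi_{j-1\to j})+\hat\pi_j(I+\xi_{j-1\to j+1})+O(\eta_{j-1}^2+\eta_j^2).$$

By Step 1, replacing the estimated weights by the true ones has a second-order effect. Hence $\Pi=\prod_j(I+Y_j+Z_j)$ with $\sum_j\|Z_j\|\le C\sum_j\eta_j^2$.

Each $Y_j$ is a sum of linear functions of $\Delta_{j-1}$, $\Delta_j$ and $\Delta_{j+1}$. Let $X_j$ collect all terms of $\sum_kY_k$ that involve $\Delta_j$. The $X_j$ are independent with mean zero, and $\sum_j\mathbb E\|X_j\|^2\le CR/n$. The partial sum $B_j=\sum_{k\le j}(Y_k-X_k)$ contains only terms from links near $j$. Therefore $\sum_j\|B_j\|^2\le C\sum_j\eta_j^2$, and $B_0=B_J=0$. We may thus write

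$$I+Y_j+Z_j=(I+B_j)(I+X_j+\widetilde Z_j)(I+B_{j-1})^{-1},\qquad \sum_j\|\widetilde Z_j\|\le C\sum_j\eta_j^2.$$

The outer factors cancel in the product. Lemma A.2 gives

$$\Pi=I+\sum_ew_e\xi_e+O_p(R/n).$$

It also shows that all partial products equal $I+O_p(\sqrt{R/n})$, uniformly.

*Step 4: The linear term.* At the two ends of the chain,

$$H_1\hat m_1=\mu+F[W_1]^+(\bar z-\mathbb E\bar z-D_1^\circ\mu)+O(\eta_1^2),\qquad \widehat F_J[T]H_J^{-1}=F_T'+D_J^\circ[T]+O(\eta_J^2).$$

Multiplying the three expansions gives

$$\hat\theta-\theta=\lambda_0'(\bar z-\mathbb E\bar z)+\sum_j\ell_j'D_j^\circ\mu+O_p(R/n).$$

Every link of positive weight has $F'\lambda_e=F_T$. Conservation of flow then gives $F[W_j]'\ell_j=0$. Consequently $\ell_j'S_jr_j=0$ and $\ell_j'D_j^\circ\mu=\ell_j'\widehat S_jr_j$. This proves the expansion of $\hat\theta$. By (A.3), $\|\ell_j\|\|r_j\|\le C/\underline\kappa_j$. Also $\|\lambda_0\|\le C/\kappa_1$. Hence $\mathcal V\le CR/n$.

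Given $\beta_i$, the variable $\varphi_i$ is a quadratic polynomial in the independent errors. Its quadratic part has matrix $(\ell_jr_j'+r_j\ell_j')/2$. Its linear part has coefficient $\ell_jr_j'F[W_j]\beta_i+\mathbf 1\{j=1\}\lambda_0$. Assumption 3.1 therefore gives

$$\mathbb E\varphi_i^2\ge c\big(\|\ell_j\|^2\|r_j\|^2+\mathbf 1\{j=1\}\|\lambda_0\|^2\big),\qquad \mathbb E\varphi_i^4\le C(\mathbb E\varphi_i^2)^2.\tag{A.4}$$

If $\mathcal V>0$, the Berry–Esseen theorem shows that $\mathcal V^{-1/2}n^{-1}\sum_i\varphi_i$ is within $Cn^{-1/2}$ of $\mathcal N(0,1)$ in Kolmogorov distance. If $\mathcal V=0$, the linear term vanishes.

*Step 5: The variance.* By Steps 2 and 3, uniformly over the cohorts with $\hat\pi_j<1$,

$$H_j\hat m_j=\mu+O_p(\sqrt{R/n}),\qquad (H_j')^{-1}\hat f_j=F_T+O_p(\sqrt{R/n}).$$

Let $e$ be incident to $j$, with $\hat w_e>0$. Lemma A.1(ii) and (A.1) give, uniformly,

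$$\|\hat\lambda_e-\lambda_e\|=\frac{O_p(\sqrt{R/n})}{\psi_K(F[O_e])},\qquad \|\hat r_j-r_j\|=\frac{O_p(\sqrt{R/n})}{\psi_K(\Phi_j)}.$$

The vector $\lambda$ of the link out of cohort $J$ is known exactly. Together with (A.3) and the bound on $\hat w_e-w_e$, these estimates yield

$$|\hat\varphi_i-\varphi_i|\le O_p(\sqrt{R/n})\,(1+\|z_i\|^2)/\underline\kappa_{j(i)},$$

uniformly in $i$. By the triangle inequality, $\widehat{\mathcal V}^{1/2}$ differs from $(n^{-2}\sum_i\varphi_i^2)^{1/2}$ by $O_p(R/n)$. By (A.4), the latter equals $\mathcal V^{1/2}(1+O_p(n^{-1/2}))$, which is $\mathcal V^{1/2}+O_p(R/n)$.

Finally, $R/n=o_p((\widehat R/n)^{3/4})$. The claims about coverage, length and normality follow. ∎

## Appendix B. Proofs of Theorem 3.2(i) and Corollary 3.3

Write $d=L-K$. Replacing every $\Sigma_j$ by $I$ changes $p_j$, $q_j$ and $\kappa_j$ only by bounded factors. We therefore take $\Sigma_j=I$ when bounding $R$.

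**Lemma B.1.** *For $1<j<J$ and $0<x\le1/2$,*

$$P(\max\{p_j,q_j\}\le x)\le C\begin{cases}x\log(1/x),&d=1,\\ x^2\log^2(1/x),&d=2,\\ x^{5/2},&d\ge3.\end{cases}$$

*Proof.* Let $A=F[W_{j-1}\cap W_{j+1}]$. The event is the union of four events of the form

$$\psi_K(B)\,\psi_K(F[W_j])\le x,\qquad \psi_K(A)\,\psi_K(F[W_k])\le x.\tag{B.1}$$

Here $k=j\pm1$, and $B$ consists of the first or the last $L-1$ rows of $F[W_j]$. Each event involves $L+1$ consecutive factors. By Assumption 3.2, at the cost of a constant factor we may take them to be independent standard Gaussian vectors and intersect the event with $\{\|F_t\|\le C_0\}$.

*Adding a row.* Let $X$ have at least $K$ rows, and let $a$ be its last right singular vector. Put $\bar s(X)=\min\{1,\psi_{K-1}(X)\}$, with $\bar s=1$ if $K=1$. Let $v$ be a unit vector, with component $v_\perp$ orthogonal to $a$. Then $\|Xv\|\ge\bar s(X)\|v_\perp\|$ and $|a'f|\le|f'v|+2\|f\|\|v_\perp\|$. So, for $\|f\|\le C_0$,

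$$\psi_K\begin{pmatrix}X\\ f'\end{pmatrix}\ge c\,\bar s(X)\,|a'f|.\tag{B.2}$$

*Singular values of $B$.* Write $s=\psi_K(B)$ and $\bar s=\bar s(B)$. The ordered singular values of $B$ have density proportional to

$$\prod_l s_l^{d-1}e^{-s_l^2/2}\prod_{l<l'}(s_l^2-s_{l'}^2);$$

see Edelman (1988). Bound $s_l^2-s_K^2$ by $s_l^2$ and integrate out $s_1,\dots,s_{K-1}$. For every function $\phi\ge0$, this gives

$$\mathbb E[\bar s^{-(d+1)}\phi(s)]\le C\int_0^\infty\phi(u)\,u^{d-1}e^{-u^2/2}\,du.\tag{B.3}$$

Let $h_m(x)=\min\{1,x\}(1+\log_+(1/x))^{m-1}$. A product of $m$ independent nonnegative variables, each with distribution function at most $Cx$, has distribution function at most $Ch_m(x)$. Also, $h_m(x/u)\le h_m(x)/u$ for $0<u\le1$.

*The case $d=1$.* By (B.2), $\psi_K(F[W_j])\ge c\bar s|y_1|$, where $y_1$ is standard normal and independent of $B$. The first inequality in (B.1) therefore has probability at most $C\,\mathbb E[\bar s^{-1}h_1(x/s)]$. By (B.3), this is at most $Cx\log(1/x)$.

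*Deleting a row.* Now let $d\ge2$. The matrix $A$ is $B$ with one row deleted. Write $B=USV'$, and let $u'$ be the deleted row of $U$. Then $A'A=VS(I-uu')SV'$. The vector $u$ is independent of $S$. It is distributed as the first $K$ coordinates of a uniform unit vector in $\mathbb R^{L-1}$. Define

$$\tau^2=1-\sum_{l<K}u_l^2,\qquad \chi^2=(1-\|u\|^2)/\tau^2.$$

These variables are independent, with $P(\tau\le x)\le Cx^d$ and $P(\chi\le x)\le Cx^{d-1}$. Restricting $A$ to the first $K-1$ columns of $V$ gives $\bar s(A)\ge\tau\bar s$. The matrix $I-uu'$ has smallest eigenvalue $\tau^2\chi^2$, and

$$\operatorname{tr}(A'A)^{-1}=\sum_ls_l^{-2}\Big(1+\frac{u_l^2}{\tau^2\chi^2}\Big)\le\frac1{s^2\chi^2}+\frac{K}{\bar s^2\tau^2\chi^2}.$$

Hence

$$\psi_K(A)\ge\tau\chi s,\qquad \psi_K(A)\ge c\chi\min\{s,\tau\bar s\}.\tag{B.4}$$

The matrix $F[W_k]$ is obtained by adding a row to $F[W_j\cap W_k]$, which contains $A$. So (B.2) gives

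$$\psi_K(F[W_j])\ge c\bar s|y_1|,\qquad \psi_K(F[W_k])\ge c\tau\bar s|y_2|.$$

The variable $y_2$ is standard normal given $F[W_j]$. Thus $y_1$, $y_2$ and $B$ are independent.

*The case $d=2$.* By the second bound in (B.4), the event (B.1) implies $s\bar s|y_1|\le Cx$, together with either

$$s\bar s\tau\chi|y_2|\le Cx\qquad\text{or}\qquad\bar s^2\tau^2\chi|y_2|\le Cx.$$

The variables $\chi$, $\tau^2$ and $|y_2|$ have distribution functions at most $Cx$, and $\mathbb E\tau^{-1}\le C$. The probability is therefore at most

$$C\,\mathbb E[\bar s^{-2}h_1(x/s)h_2(x/s)]+Cx\,h_3(x)\,\mathbb E[s^{-1}\bar s^{-3}].$$

By (B.3), both terms are at most $Cx^2\log^2(1/x)$.

*The case $d\ge3$.* The event (B.1) implies $s^2\le x$ and $s\bar s|y_1|\le Cx$. By the first bound in (B.4), it also implies $s\bar s\tau^2\chi|y_2|\le Cx$. Now $\mathbb E[\tau^{-2}\chi^{-1}]\le C$. So the probability is at most

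$$Cx^2\,\mathbb E[\bar s^{-2}s^{-2}\mathbf 1\{s\le\sqrt x\}]\le Cx^{2+(d-2)/2}\le Cx^{5/2}.\qquad∎$$

**Proof of Theorem 3.2(i).** Put $\kappa_j^*=\max\{p_j,q_j\}$. We first show that $\kappa_j\ge\min_{|k-j|\le1}\kappa_k^*$. Suppose that $\kappa_j\le x<\kappa_j^*$. Then $p_j\le x$ and $p_k\le x$ for a neighbor $k$ of $j$. Of these two cohorts, let $l$ be the one with the larger value of $\psi_K(F[W_l])$. If $l$ is an end cohort, then $q_l=0$. Otherwise $W_{l-1}\cap W_{l+1}$ lies in both overlaps of $W_l$, so $q_l\le p_l$. In either case $\kappa_l^*\le x$, which proves the claim.

It follows that $R\le3\sum_j(\kappa_j^*)^{-2}$. The two end terms are $O_p(1)$ by the density bound. For the other terms and $H\ge2$,

$$P\Big(\sum_{1<j<J}(\kappa_j^*)^{-2}\ge HR_T\Big)\le\frac1{HR_T}\sum_{1<j<J}\mathbb E\min\{(\kappa_j^*)^{-2},HR_T\}.$$

By Lemma B.1, each expectation is at most $C\sqrt{HR_T}\log(HR_T)$ if $d=1$, at most $C\log^3(HR_T)$ if $d=2$, and at most $C$ if $d\ge3$. In every case the right side tends to zero as $H\to\infty$, uniformly in $T$. Thus $R=O_p(R_T)$. The remaining claims follow from Theorem 3.1, applied conditionally on the environment. ∎

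**Proof of Corollary 3.3.** Take $2\le j\le J-3$ with $\pi_j=0$. There are at least $(J-5)/2$ such cohorts. The period $t=j+L-1$ belongs to every outgoing overlap of cohort $j$ and to no incoming overlap. Hence

$$\ell_j[t]=F_t'N_jF_T,\qquad N_j=\sum_{e\text{ out of }j}w_e(F[O_e]'F[O_e])^{-1}\succeq cI.$$

Both $\pi_j$ and $N_j$ are determined by the environment without $F_T$. We have $P(\|F_t\|\le x)\le Cx$, and the conditional density of $F_T$ is bounded. Therefore $P(\pi_j=0,\ |\ell_j[t]|\le x^2)\le Cx$.

By Markov's inequality, for large $J$ and with probability at least $1-Cx$, at least $J/4$ of these cohorts have $\|\ell_j\|>x^2$. They also have $\|r_j\|\ge c\|\mu\|$. By (A.4), $\mathcal V\ge cx^4T/n$ on this event. Since $R=O_p(T)$ and $T/n\to0$, we obtain $R/n=o_p(\mathcal V^{1/2})$. Theorem 3.1 completes the proof. ∎

## Appendix C. Proofs of the lower bounds

### C.1 A perturbation that is hard to detect

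Starting from period $L+1$, mark off $m=\lfloor(T-L-1)/(2d+K-1)\rfloor$ consecutive blocks. Each block consists of $d$ left periods, $K-1$ middle periods and $d$ right periods.

In block $k$, let $a_k$ be a unit vector orthogonal to the middle factors. Let $y_{-1},\dots,y_{-d}$ and $y_1,\dots,y_d$ be the values of $a_k'F_t$ on the left and on the right, numbered outwards from the middle. Define

$$\gamma_k=\max\{|y_{-u}y_v|:\ u,v\ge1,\ u+v\le d+1\}.$$

In the *base environment*, the noise is standard normal. The loadings are $\mathcal N(e_1,I)$ in cohort 1, where $e_1$ is the first coordinate vector, and $\mathcal N(0,I)$ in all other cohorts.

Take numbers $\vartheta_k\ge0$ with $\sum_k\vartheta_k\le1/3$. Let $G_0=I$ and $G_k=G_{k-1}(I+\vartheta_ka_ka_k')$, so that

$$G_m=I+\sum_k\vartheta_ka_ka_k'+O\Big(\big(\textstyle\sum_k\vartheta_k\big)^2\Big).\tag{C.1}$$

Define $\widetilde F_t=G_kF_t$, where $k$ is the number of blocks whose right part has begun by period $t$.

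**Lemma C.1.** *Suppose that $\|F_t\|\le\sqrt K$. There is an environment with factor path $\widetilde F$ that satisfies Assumption 3.1 and has target $\tilde\theta=e_1'G_mF_T$. The Kullback–Leibler divergence between its data distribution and that of the base environment is at most $Cn\sum_k\vartheta_k^2\gamma_k^2$.*

*Proof.* We keep the noise unchanged. In each cohort we replace $\beta_i$ by $(G')^{-1}\beta_i$, where $G$ is one of the matrices $G_k$.

The matrices $G_{k-1}$ and $G_k$ agree on the middle factors of block $k$. Consider a window that does not contain both a left and a right period of any one block. All its factors are multiplied by a single matrix $G$. With this choice, the law of the cohort is unchanged. For cohort 1 we have $G=I$, which gives the formula for $\tilde\theta$.

Each block contains $d$ remaining windows. Such a window consists of $u$ left periods, the middle, and $d+1-u$ right periods. Let $y_-^*$ and $y_+^*$ be the largest values of $|y|$ on its left and right parts. Then $y_-^*y_+^*\le\gamma_k$.

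If $y_+^*\le y_-^*$, choose $G=G_{k-1}$. In effect, only the right factors change, from $F_t$ to $F_t+\vartheta_ka_k(a_k'F_t)$. The covariance of a left and a right outcome changes by at most $\vartheta_ky_-^*y_+^*$. The covariance of two right outcomes changes by at most $3\vartheta_k(y_+^*)^2$. All other covariances are unchanged.

If $y_+^*>y_-^*$, choose $G=G_k$. In effect, only the left factors change, by $-\vartheta_k(1+\vartheta_k)^{-1}a_k(a_k'F_t)$, and the same bounds hold with the sides exchanged.

In both cases the covariance matrix changes by $O(\vartheta_k\gamma_k)$. Both laws are centered Gaussian, with covariance matrices between $I$ and $CI$. The divergence is thus $O(\vartheta_k^2\gamma_k^2)$ for each unit. Summing over units proves the claim. ∎

### C.2 Proof of Theorem 3.2(ii)

Let $P_0$ be the law in which the $F_t$ are independent and uniform on the unit ball, and the environment is the base environment. The blocks are then independent. By rotation invariance, the $y$'s of a block are i.i.d. and independent of $a_k$. Their density is bounded below on $[-1/2,1/2]$, and $\mathbb E(e_1'a_k)^2=1/K$.

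*Step 1: Frequency of weak blocks.* Let $x$ be small. If $d=1$,

$$P_0(\gamma_k\le x)\ge c\int_{2x}^{1/2}\frac xy\,dy\ge cx\log(1/x).$$

If $d=2$, restrict $|y_{-1}|$ and $|y_1|$ to $[2x,\sqrt x]$, and require $|y_{-2}|\le x/|y_1|$ and $|y_2|\le x/|y_{-1}|$. This gives

$$P_0(\gamma_k\le x)\ge c\Big(\int_{2x}^{\sqrt x}\frac xy\,dy\Big)^2\ge cx^2\log^2(1/x).$$

If $d\ge3$, we use only $\gamma_k\le1$.

Fix a small $\epsilon>0$. Let $\zeta_k$ be the largest power of 2 not exceeding $\min\{\gamma_k^{-2},\epsilon R_T\}$, and put $A=\sum_k\mathbb E\zeta_k$. Integrating the tail bounds gives, in all three cases and for large $T$,

$$A\ge c\sqrt\epsilon\,R_T.$$

Hence $\zeta_k/A\le C\sqrt\epsilon$. By Chebyshev's inequality, with probability at least $1-C\sqrt\epsilon$,

$$\sum_k\zeta_k\le2A,\qquad \sum_k\zeta_k(e_1'a_k)^2\ge A/(2K).\tag{C.2}$$

*Step 2: The alternative law.* Set $\vartheta_k=\epsilon\rho\,\zeta_k/A$ if $\sum_{l<k}\zeta_l\le2A$, and $\vartheta_k=0$ otherwise. Then $\sum_k\vartheta_k\le3\epsilon\rho$ always. Let $P_1$ be the law obtained by drawing $F$ from $P_0$ and using the environment of Lemma C.1.

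We check that $P_1$ satisfies Assumption 3.2. Condition on the original factors before block $k$. This fixes $G_{k-1}$ and determines whether the jumps have stopped. Before multiplication by $G_{k-1}$, the block is changed only by multiplying its right factors by $I+\vartheta_ka_ka_k'$. This leaves $a_k$ unchanged and multiplies $\gamma_k^2$ by $(1+\vartheta_k)^2\in[1,2]$.

The image of the block therefore determines $\zeta_k$ up to two possibilities, and each possibility determines the original block. For fixed $\vartheta_k$, the map is block triangular with Jacobian $(1+\vartheta_k)^d\ge1$. Also $\det G_{k-1}\ge1$. So the transformed block has a conditional density at most twice the maximum of the original density. Factors outside the blocks have bounded conditional densities as well. Any $L+1$ consecutive periods meet at most two blocks, and all supports are bounded. Hence $P_0,P_1\in\mathcal P$ when $C_0$ is large enough.

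*Step 3: Testing.* Since $\zeta_k\gamma_k^2\le1$, we have $\vartheta_k\gamma_k^2\le\epsilon\rho/A$. Given $F$, the divergence in Lemma C.1 is therefore at most

$$Cn\epsilon^2\rho^2/A\le C\epsilon^{3/2}.$$

By Pinsker's inequality, the total variation distance is at most $C\sqrt\epsilon$.

On the event (C.2), equation (C.1) gives $e_1'(G_m-I)e_1\ge\epsilon\rho/(4K)$ for small $\epsilon$. The factor $F_T$ is independent of $G_m$ and uniform on the ball. Thus, with probability at least $1-C\sqrt\epsilon$,

$$|\tilde\theta-\theta|=|e_1'(G_m-I)F_T|\ge2x\rho,\qquad x=\epsilon^2/(8K).$$

No estimate can be within less than $x\rho$ of both targets. Conditioning on $F$ and then integrating gives

$$P_0(|\check\theta-\theta|\ge x\rho)+P_1(|\check\theta-\tilde\theta|\ge x\rho)\ge1-C\sqrt\epsilon.$$

By the same comparison, an interval with uniform asymptotic coverage $1-\alpha$ contains both targets with $P_0$-probability at least $1-2\alpha-C\sqrt\epsilon-o(1)$. Letting $\epsilon\downarrow0$ proves both claims. ∎

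### C.3 Proof of Corollary 4.1

By Lagrange interpolation, any $K$ consecutive rows of $F$ have smallest singular value at least $cT^{-(K-1)}$. Hence $p_j\ge cT^{-2(K-1)}$ and $R\le CT^{4K-3}$. Theorem 3.1 now gives (i).

For (ii), note that $a_k$ is the normalized coefficient vector of the polynomial $\prod_t(x-t/T)$, where $t$ runs over the middle periods of block $k$. Hence $\gamma_k\le CT^{-2(K-1)}$. There are $m'\ge cT$ blocks inside $[T/4,3T/4]$. For each of them,

$$(-1)^{K-1}(e_1'a_k)(a_k'F_T)\ge c.$$

Give these blocks $\vartheta_k=\epsilon\rho/m'$, and give the other blocks $\vartheta_k=0$. For a small constant $\epsilon$, equation (C.1) gives $|\tilde\theta-\theta|\ge c\epsilon\rho$, while the divergence in Lemma C.1 is at most $C\epsilon^2$. The testing argument of Section C.2 yields the error bound.

Finally, $\|\widetilde F_t-F_t\|\le C\rho$. Any $K$ consecutive factors are multiplied by a single well-conditioned matrix $G_k$, so the alternative environment also has $R\le CT^{4K-3}$. ∎
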